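# A deterministic $(2+\ln 2+\epsilon)$-approximation for $k$-median with priorities

Claude

*Autonomous unpublished manuscript*

Dear editor,

In clustering with priorities, introduced by Ravi and Sinha [1], every client asks for a level of service. A facility can be opened at any level, higher levels cost more, and a client may only use a facility whose level is at least its own. We consider this model when at most $k$ facilities may be opened.

Without the bound $k$, constant factors are known for the problem and for several variants [1–4]. Kumar and Sabharwal [5] treated a related $k$-median problem with two priorities. For an arbitrary number of priorities, the best polynomial-time ratio we know of is the $6.6743+\epsilon$ of Zhang, Feng, Xu and Wang [6]. Much more is known about ordinary $k$-median. Its ratio fell from $1+\sqrt3+\epsilon$ [7] to $2+\epsilon$ [8, 9] and then below 2 [10, 11], and a recent preprint [12] obtains $1+2/e+\epsilon$, matching the lower bound of [13]. These guarantees do not carry over directly. Their analyses send a client whose own facilities are closed to another nearby facility, and the priority of that facility may be too low.

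**Definition 1** ($k$-median with priorities, $k$-MP)**.** The input consists of clients $\mathcal D$ and facilities $\mathcal F$ in a metric $c$, an integer $k>0$, priorities $\mathcal P=\{1,\dots,L\}$, a priority $g(j)$ for each client $j$, and a nondecreasing opening cost $f:\mathcal P\to\mathbb Q_{>0}$. A solution $\mathcal S$ is a family of pairs $(i,p)\in\mathcal F\times\mathcal P$. Let $c_{\mathcal S}(j)=\min\{c(j,i):(i,p)\in\mathcal S,\ p\ge g(j)\}$, where $\min\emptyset=\infty$. Let $C(\mathcal S)=\sum_j c_{\mathcal S}(j)$ and $F(\mathcal S)=\sum_{(i,p)\in\mathcal S}f(p)$. The task is to minimize $V(\mathcal S)=F(\mathcal S)+C(\mathcal S)$ using at most $k$ facilities.

We lower the ratio from $6.6743+\epsilon$ to $2+\ln2+\epsilon<2.6932+\epsilon$.

**Theorem 1.** For every fixed $\epsilon>0$, there is a deterministic polynomial-time $(2+\ln 2+\epsilon)$-approximation algorithm for $k$-MP. The number of priorities is part of the input.

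The degree of the polynomial depends on $\epsilon$. The lower bound $1+2/e$ also applies to $k$-MP, and we do not close the remaining gap.

The algorithm first chooses the locations by an iterative rounding whose deletion rule ignores priorities. It then repairs the priorities without using any new location. Two ingredients make this work. One is a potential that bounds how far all the fractional facilities of a client end up from the chosen locations. The other is a greedy partition that turns this bound into a choice of priorities.

Several other ideas come from earlier work.

- The open-and-delete rounding, and its analysis through a client's surviving facilities, are due to Byrka et al. [9] and were developed in [10, 12]. Splitting large deletions appears in [10].
- Choosing each step deterministically by a potential, and augmenting by sampling, follow Hajiaghayi, Mahdian and Mirrokni [14]. Cost scaling with augmentation goes back to [15].
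- Our removal of surplus facilities adapts Li and Svensson [7] and the merging step of [6].

Apart from linear programming, the only result we use without proof is that a 7-approximation for $k$-MP can be found in deterministic polynomial time [6].

**Our algorithm.** We assume that $1/\epsilon$ is a sufficiently large integer, that $k\le|\mathcal F|$, that the facilities are distinct points, and that some client has priority $L$. If a facility occurs in several pairs of a solution, all but the highest can be dropped at the end. We therefore write $|\mathcal S|$ for the number of distinct facilities in $\mathcal S$. For $T\subseteq\mathcal F$, let $c(v,T)=\min_{i\in T}c(v,i)$ and $m(T)=\sum_{j\in\mathcal D}c(j,T)$. Let $a^+=\max\{a,0\}$, and let OPT be the optimal cost. We use the relaxation of [6]:

$$\begin{aligned}
\min\ &\sum_{i,j}c(j,i)x_{ij}+\sum_{i,p}f(p)y_{ip}&&\text{LP1}\\
\text{s.t. }&\sum_i x_{ij}=1\ \ \forall j,\qquad x_{ij}\le\sum_{p\ge g(j)}y_{ip}\ \ \forall i,j,\\
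&\sum_{i,p}y_{ip}\le k,\qquad x,y\ge0 .
\end{aligned}$$

For a feasible $(x,y)$, put $C_j=\sum_ic(j,i)x_{ij}$, $F(y)=\sum_{i,p}f(p)y_{ip}$, and $V(x,y)=F(y)+\sum_jC_j$. For $B\subseteq\mathcal F$, put $y(B)=\sum_{i\in B}\sum_py_{ip}$.

A *cell* consists of a center $t\in\mathcal F$ and a radius $r_t\ge0$. Its outer ball is $B_t=\{i\in\mathcal F:c(i,t)\le r_t\}$, and its inner ball is $I_t=\{i\in\mathcal F:c(i,t)\le\epsilon r_t/3\}$. A *cell system* is a set of cells with pairwise disjoint outer balls. The *defect* of $y$ in a cell system is
$$\Gamma(y)=\sum_t|1-y(I_t)|+y\Big(\mathcal F\setminus\bigcup_tI_t\Big).$$
The defect will control how many surplus facilities the rounding opens. The first lemma supplies a suitable cell system.

**Lemma 1.** In polynomial time we can find a number $U\in[\mathrm{OPT},7\,\mathrm{OPT}]$, an integer $K\ge0$, a set $T$ of $k-K$ facilities with $m(T)\le6U$, and a cell system with centers $T$, such that every feasible $(x,y)$ with $V(x,y)\le U$ satisfies
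$$\sum_{t\in T}(1-y(I_t))^+\le q:=63(K+1)^{5/4}/\epsilon$$
(see Appendix A for the proof).

We now describe the rounding. Its input is a feasible $(x,y)$, any cell system, an integer $M\ge1$, and rational numbers $\tau,\Lambda>0$.

Let $\Delta=|\mathcal F|L/\epsilon^2$. Create $\lceil\Delta y_{ip}\rceil$ *copies* of each pair $(i,p)$, and let $X_0$ be the set of all copies. A copy $i$ has a location, which determines its distances, and a priority $p(i)$. The *mass* of a set $A$ of copies is $\|A\|=|A|/\Delta$. Rounding up adds mass at most $\epsilon^2$, and $F(y)\ge f(L)$. Hence
$$\|X_0\|\le k+\epsilon^2,\qquad \bar F:=\frac1\Delta\sum_{i\in X_0}f(p(i))\le(1+\epsilon^2)F(y).\tag{1}$$
For a client $j$, let $X_j$ consist of its $\Delta$ nearest copies of priority at least $g(j)$. Their average distance from $j$ is at most $C_j$.

In each cell fix a *core*, consisting of $\Delta$ copies located in $I_t$, or of all such copies if there are fewer. Copies in no core are *loose*.

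Every copy $i$ ranks all copies, regardless of priority. If $i$ lies in no inner ball, it ranks them by distance from $i$. If $i$ lies in $I_t$, it first ranks the copies in $B_t$ by distance from $i$, and then the remaining copies by distance from $t$. Each copy ranks itself first, and other ties are broken by a fixed global order. Then
$$c(i,h)\le(1+\epsilon)\,c(i,s)\quad\text{whenever $i$ ranks $h$ no later than $s$.}\tag{2}$$
Only the case with $i$ in $I_t$ and $s$ outside $B_t$ needs checking. There $c(t,h)\le c(t,s)$ and $c(i,t)\le\epsilon c(t,s)/3$, so $c(i,h)/c(i,s)\le(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$.

The rounding maintains a set $X$ of *live* copies, a set $O\subseteq\mathcal F$ of *sites*, and a family $\mathcal S$ of pairs located at sites. Initially $X=X_0$, and $O$ and $\mathcal S$ are empty. While $X\ne\emptyset$, it performs one *move*. The available moves are defined as follows.

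1. If $|X|<\Delta$, add $\Delta-|X|$ temporary *dummies*, which every copy ranks last. For $i\in X$, let $N(i)$ be the first $\Delta$ elements in its ranking of the live copies and dummies.
2. For each live copy or dummy $h$, let $N^{-1}(h)=\{i\in X:h\in N(i)\}$, which is nonempty. If its mass is below $M$, it forms a single part. Otherwise divide it into parts of mass between $M$ and $3M$ without separating two copies of the same core. Greedy grouping achieves this, since a core has mass at most 1.
3. Each part $P$ of $N^{-1}(h)$ gives a move with *pivot* $h$. The move deletes $P$ from $X$. If $h$ is not a dummy, it also adds the location of $h$ to $O$.
4. For each live copy $h$, one of its moves is declared *primary* and the others *secondary*. The primary move also adds the pair of $h$ to $\mathcal S$.

Every live copy is deleted by exactly $\Delta$ of the available moves, one for each element of $N(i)$. It is the pivot of exactly one primary move. Since $|X_0|\ge\Delta$, the first move creates a site.

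For a quantity $\Phi$ maintained during the rounding, define its *drift* in the current state by
$$\partial\Phi=\frac1\Delta\sum_{\text{available moves}}\big(\Phi\text{ after the move}-\Phi\big).$$
For example, $\Phi_f=F(\mathcal S)+\frac1\Delta\sum_{i\in X}f(p(i))$ starts at $\bar F$ and has drift zero. The next two lemmas give such potentials for the number of sites and for the clients.

**Lemma 2.** We can maintain in polynomial time a quantity $\Theta\ge0$ with $\partial\Theta\le0$ in every state. Its initial value is at most $\tau+5(\Gamma(y)+\epsilon^2)(6M/\tau+1/M)$, and at termination $|O|\le\|X_0\|+\Theta$ (see Appendix B for the proof).

At termination, define
$$Z_j=\frac1\Delta\sum_{i\in X_j}\min\{c_{\mathcal S}(j),\ 2c(j,i)+c(i,O)\}.$$

**Lemma 3.** For each client $j$ we can maintain in polynomial time a quantity $\varphi_j$ with $\partial\varphi_j\le0$ in every state. Its initial value is at most $\frac{43}{16}(1+\epsilon)C_j$, and at termination $\varphi_j\ge Z_j$ (see Appendix C for the proof).

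In each state the algorithm performs the move that minimizes $\Phi_f+\sum_j\varphi_j+\Lambda\Theta$. This sum has nonpositive drift, so it never increases. Every move deletes a copy, so there are at most $|X_0|$ moves.

At termination, some clients may still lack a nearby facility of sufficient priority. The next lemma repairs this using only the sites.

**Lemma 4.** In polynomial time we can find a solution $\mathcal S'$ whose facilities all lie in $O$ and which satisfies $V(\mathcal S')\le F(\mathcal S)+(1+\ln2+\epsilon)\bar F+\sum_jZ_j$ (see Appendix D for the proof).

Let $\Theta_0$ and $\Theta_1$ be the initial and final values of $\Theta$. The choice of moves and Lemma 3 give
$$F(\mathcal S)+\sum_jZ_j+\Lambda\Theta_1\le\bar F+\tfrac{43}{16}(1+\epsilon)\sum_jC_j+\Lambda\Theta_0 .$$
By (1) and Lemma 2, $(|\mathcal S'|-k)^+\le\epsilon^2+\Theta_1$. Combining these with (1), Lemma 4 and $43/16<2+\ln2$ yields the following.

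**Proposition 1.** The rounding runs in deterministic polynomial time, and its output satisfies
$$V(\mathcal S')+\Lambda(|\mathcal S'|-k)^+\le(2+\ln2+3\epsilon)V(x,y)+\Lambda\Big[\epsilon^2+\tau+5(\Gamma(y)+\epsilon^2)\Big(\frac{6M}\tau+\frac1M\Big)\Big].\tag{3}$$

Surplus facilities can be merged at the points of $T$.

**Lemma 5.** Let $|T|=k-K$ with $K\ge1$. Any solution $\mathcal S'$ of finite cost can be turned in polynomial time into one with at most $k$ facilities. The cost increases by at most $\frac2K(|\mathcal S'|-k)^+\,(C(\mathcal S')+m(T))$ (see Appendix E for the proof).

We can now prove Theorem 1. Apply Lemma 1 and distinguish two cases: (1) $K\ge\epsilon^{-12}$, and (2) $K<\epsilon^{-12}$. All constants in the $O(\cdot)$ notation are absolute.

In case (1), let $(x,y)$ be an optimal solution of LP1, and use the cell system of Lemma 1. Then
$$\Gamma(y)=y(\mathcal F)-|T|+2\sum_{t\in T}(1-y(I_t))^+\le K+2q=O(K^{5/4}/\epsilon).$$
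Round with $M=\lceil\sqrt K\rceil$, $\tau=\epsilon K$ and $\Lambda=18U/K$. The bracket in (3) is $O(\epsilon K+K^{3/4}/\epsilon^2)=O(\epsilon K)$. So the right side of (3) is at most $(2+\ln2+O(\epsilon))\mathrm{OPT}<3U$. In particular, $C(\mathcal S')+m(T)\le9U$. Lemma 5 therefore restores feasibility at an extra cost of at most $\Lambda(|\mathcal S'|-k)^+$. By (3), the result costs at most $(2+\ln2+O(\epsilon))\mathrm{OPT}$.

In case (2), fix an optimal solution in which each facility occurs once. Call a cell *regular* if its outer ball contains exactly one optimal facility and this facility lies in the inner ball. Let $T'$ be the set of centers of regular cells. Let $E$ be the set of optimal facilities outside the outer balls of regular cells.

By Lemma 1, at least $k-K-q$ inner balls contain an optimal facility. At most $K+q$ of these cells have a second optimal facility in their outer ball, because there are at most $k$ optimal facilities. Hence $|T'|\ge k-2K-2q$. Both $|T\setminus T'|$ and $|E|$ are thus at most $2K+2q=O(\epsilon^{-16})$, and we can enumerate all candidates for $(T',E)$ in polynomial time.

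For a candidate, take the cells centered in $T'$ together with a cell of radius 0 at each point of $E$. Add to LP1 the constraints that $y(I_t)=1$ in each of these cells and that $y$ vanishes outside their inner balls. Discard the candidate if two outer balls meet or the program is infeasible. Otherwise round an optimal solution of the program with $M=1$, $\tau=\epsilon$ and $\Lambda=3U$.

For the correct candidate, $V(x,y)\le\mathrm{OPT}$ and $\Gamma(y)=0$, so the bracket in (3) is $O(\epsilon)$. The right side of (3) is then at most $(2+\ln2+O(\epsilon))\mathrm{OPT}<\Lambda$. Since $|\mathcal S'|$ is an integer, this forces $|\mathcal S'|\le k$. We return the cheapest feasible solution found over all candidates.

Both cases give the ratio $2+\ln2+O(\epsilon)$, and rescaling $\epsilon$ proves Theorem 1.

**Supporting information** Appendixes A–E follow the references.

## Appendix A  Proof of Lemma 1

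Let $U$ be the cost of a 7-approximate solution [6]. Pad its set of facilities to a set $T$ of size exactly $k$, so that $m(T)\le U$.

For $s=1,2,\dots$, if $|T|\ge2$ and deleting some facility from $T$ increases $m(T)$ by at most $U/s^{5/4}$, delete it. Otherwise stop. Let $K$ be the number of deletions. Since $\sum_{s\ge1}s^{-5/4}\le5$, the final set has $m(T)\le6U$.

If $T=\{t\}$, choose $r_t$ so large that $I_t=\mathcal F$. Then $y(I_t)\ge1$ and the claim holds.

Otherwise let $r_t=c(t,T\setminus\{t\})/3$, which makes the outer balls disjoint. Assign every client to a nearest point of $T$, and let $\mathcal D_t$ be the set of clients assigned to $t$. Deleting $t$ would increase $m(T)$ by at most $3r_t|\mathcal D_t|$. The stopping rule therefore gives
$$3r_t|\mathcal D_t|>U/(K+1)^{5/4}.$$

Let $\delta_t=(1-y(I_t))^+$. At least a $\delta_t$ fraction of every client is assigned outside $I_t$, so
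$$\delta_t\,\epsilon r_t/3\le\sum_ix_{ij}c(i,t)\le C_j+c(j,t).$$
Summing over $j\in\mathcal D_t$ and $t\in T$ gives
$$\frac{\epsilon U}{9(K+1)^{5/4}}\sum_t\delta_t\le\sum_jC_j+m(T)\le7U.\qquad\square$$

## Appendix B  Proof of Lemma 2

For a move that deletes $P$, put $J=1-\|P\|$ if the move is primary, and $J=-\|P\|$ otherwise. Then $|J|\le3M$, and a secondary move has $J\le-M$. There are $|X|$ primary moves, and the masses deleted by all available moves sum to $|X|$. Thus $\sum J=0$, and we may define
$$W=\frac1\Delta\sum J^+=\frac1\Delta\sum(-J)^+ ,$$
where the sums run over the available moves.

Let $P_t$ be the live part of the core of cell $t$, and put $a_t=\|P_t\|\le1$. Let $\ell$ be the total live loose mass, and let $\ell_t$ be the live loose mass in $B_t$. Then $\sum_t\ell_t\le\ell$ and $\partial\ell=-\ell$. Call a cell *crowded* if $a_t+\ell_t>1$, and *quiet* otherwise. A quiet cell stays quiet. Define
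$$\Psi=4\ell+\sum_t\psi_t,\qquad\psi_t=\begin{cases}\ell_t&\text{if $t$ is crowded,}\\ a_t(1-a_t)&\text{if $t$ is quiet.}\end{cases}$$
Initially $\ell+\sum_t(1-a_t)$ equals the defect of the rounded-up opening vector, which is at most $\Gamma(y)+\epsilon^2$. Hence initially $\Psi\le5(\Gamma(y)+\epsilon^2)$.

We claim that $\partial\Psi\le-W$. The rankings give two facts.

- If $t$ is quiet, all $i\in P_t$ have the same set $N(i)$, and this set contains $P_t$.
- If $t$ is crowded and $i\in P_t$, all of $N(i)$ lies in $B_t$. Since $|P_t|\le|N(i)|$, we get $\|P_t\setminus N(i)\|\le\|N(i)\setminus P_t\|\le\ell_t$.

*Bounding $W$.* A move with $J>0$ is primary and deletes mass below $1\le M$. It therefore deletes all of $N^{-1}(h)$, where $h$ is its pivot. Loose pivots contribute at most $\ell$ to $W$. Pivots in $P_t$ contribute at most
$$\frac1\Delta\sum_{h\in P_t}\big(1-\|N^{-1}(h)\cap P_t\|\big)=\frac1\Delta\sum_{i\in P_t}\big(1-\|N(i)\cap P_t\|\big).$$
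This equals $a_t(1-a_t)$ if $t$ is quiet, and is at most $\ell_t$ if $t$ is crowded. Consequently,
$$W\le2\ell+\sum_{t\text{ quiet}}a_t(1-a_t).\tag{B1}$$

*Quiet cells.* Suppose $P_t\ne\emptyset$. Cores are never split between parts, so exactly $\Delta$ moves delete all of $P_t$ and the others delete none of it. Hence $\partial\psi_t=-a_t(1-a_t)$. This also holds if $P_t=\emptyset$.

*Crowded cells.* Here $1-a_t<\ell_t$, so a move that deletes nothing from $P_t$ does not increase $\psi_t$. Any other move increases $\psi_t$ by at most the mass of $P_t$ that it leaves live. Such a move has its pivot in $B_t$, and each pivot has at most one such move. Loose pivots thus contribute at most $\ell_t$ to $\partial\psi_t$. Pivots in $P_t$ contribute at most
$$\frac1\Delta\sum_{h\in P_t}\|P_t\setminus N^{-1}(h)\|=\frac1\Delta\sum_{i\in P_t}\|P_t\setminus N(i)\|\le\ell_t .$$
So $\partial\psi_t\le2\ell_t$.

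Altogether $\partial\Psi\le-4\ell+2\ell-\sum_{t\text{ quiet}}a_t(1-a_t)\le-W$ by (B1), which proves the claim.

Let $\sigma$ be the sum of $J$ over the moves performed so far, and let $n_2$ be the number of secondary moves performed so far. Since $\sum J=0$,
$$\partial(\sigma^2)=\frac1\Delta\sum J^2\le6MW,\qquad\partial n_2\le W/M.$$
Therefore
$$\Theta=\tau+\frac{\sigma^2}\tau+n_2+\Big(\frac{6M}\tau+\frac1M\Big)\Psi$$
is nonnegative, has nonpositive drift, and satisfies the stated initial bound.

At termination all mass has been deleted, so exactly $\|X_0\|+\sigma$ primary moves have been performed. As $\sigma\le\tau+\sigma^2/\tau$, we obtain $|O|\le\|X_0\|+\sigma+n_2\le\|X_0\|+\Theta$. $\square$

## Appendix C  Proof of Lemma 3

Let $\rho=43/16$. For $d,e\ge0$ define
$$R(d,e)=\max\Big\{\tfrac{21}{16}d-e,\ \ \tfrac12\big(\tfrac{21}{16}d-e\big),\ \ -\tfrac5{16}e\Big\},\qquad G(d,e)=\tfrac38(d-e)^++\tfrac14(d-4e)^+ .$$
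Note that $4-\rho=21/16$ and $3-\rho=5/16$. We need four properties:

- **(R1)** $(4-\rho)d-e\le(1+\theta)R(d,e)$ for all $\theta\in[0,1]$.
- **(R2)** $R(d,e)+R(e,d)\ge0$.
- **(R3)** $R(d,e)\ge-(3-\rho)e$ and $G(d,e)\le d$.
- **(R4)** $(5-2\rho)(d+e)+R(d,e)+R(e,d)\le G(d,e)+G(e,d)$.

Property (R1) holds for $\theta=0$ and $\theta=1$, hence in between. The first term of the maximum gives (R2), and (R3) is immediate.

For (R4), assume $d\ge e$, so that $R(d,e)=\frac{21}{16}d-e$. The left side is then the largest of
$$-\tfrac1{16}(d+e),\qquad\tfrac7{16}d-\tfrac{23}{32}e,\qquad\tfrac58d-\tfrac{11}8e .$$
The first value is nonpositive. Also, $G(d,e)\ge\frac38(d-e)+\frac\theta4(d-4e)$ for $\theta\in[0,1]$. Taking $\theta=\frac14$ gives $\frac7{16}d-\frac{20}{32}e$, and taking $\theta=1$ gives $\frac58d-\frac{11}8e$. This proves (R4).

Fix a client $j$. Write $u=1/\Delta$, and $d_i=(1+\epsilon)c(j,i)$ for $i\in X_j$. The quantities
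$$z_i=\min\{c_{\mathcal S}(j),\ 2c(j,i)+c(i,O)\},$$
as well as $c_{\mathcal S}(j)$ and $c(j,O)$, never increase during the rounding. The client holds a *certificate* of one of two types, and $\varphi_j$ is its value.

**Type I.** The certificate consists of a set $A\subseteq X_j\cap X$ and a *record* $(\beta_t,e_t)$ for each $t\in X_j\setminus A$. A record is a pair of nonnegative numbers with
$$c(j,O)\le\beta_t,\qquad z_t\le\beta_t+e_t.$$
With $t$ ranging over $X_j\setminus A$, the value is
$$\rho u\sum_{i\in A}d_i+u\sum_t(\beta_t+e_t)+u^2\sum_{i\in A}\sum_tR(d_i,e_t).$$

**Type II.** The certificate consists of a set $A\subseteq X_j\cap X$ and a number $H\ge c_{\mathcal S}(j)$. The value is
$$H-\frac u2\sum_{i\in A}(H-d_i)^+.$$

We start with type I and $A=X_j$, whose value is at most $\rho(1+\epsilon)C_j$. At termination $A=\emptyset$, so the value of either type is at least $u\sum_{i\in X_j}z_i=Z_j$. It remains to specify the certificate after each move and to bound the drift. Call a move a *hit* if it is the primary move of a pivot $s\in A$. After this hit, $c(j,O)\le c_{\mathcal S}(j)\le d_s$.

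*Drift of type II.* Let $w=u\sum_{i\in A}(H-d_i)^+$. After the hit of $s$, take the type II certificate $(\emptyset,\min\{H,d_s\})$. The hits contribute $-w+\|A\|w/2\le-w/2$ to the drift. After any other move, remove the deleted copies from $A$. Each copy is deleted by $\Delta$ moves, so these moves contribute at most $w/2$. The drift is therefore nonpositive.

*Type I, hits.* For $i,s\in A$, let $\chi_{is}=1$ if $i$ survives the hit of $s$, and $\chi_{is}=0$ otherwise. After the hit of $s$, two certificates are available.

The first is of type II, with $H=d_s$ and the surviving members of $A$. Its value is
$$d_s-\frac u2\sum_{i\in A}\chi_{is}(d_s-d_i)^+ .$$
The second is of type I. It keeps the set $A'$ of surviving members with $4d_i<d_s$, and gives every other copy of $X_j$ the record $(d_s,0)$. Since $R(d,0)=(4-\rho)d$, its value is at most
$$4u\sum_{i\in A'}d_i+(1-\|A'\|)d_s=d_s-u\sum_{i\in A}\chi_{is}(d_s-4d_i)^+ .$$
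We take the certificate of smaller value. Averaging with weights $3/4$ and $1/4$ shows that this value is at most
$$d_s-u\sum_{i\in A}\chi_{is}G(d_s,d_i).\tag{C1}$$

*Type I, other moves.* Put $\beta_s=d_s$ for $s\in A$. For each $i\in A$, fix a bijection $\pi_i:N(i)\to X_j$ that is the identity on $N(i)\cap A$. Suppose that a move with pivot $h$ is not a hit and deletes $i\in A$. Let $s=\pi_i(h)$. We remove $i$ from $A$ and give it the record
$$(\beta_s+2d_i,\ d_i).$$

To see that this record is valid, we show that $c(i,O)\le d_i+\beta_s$ after the move.

- If $s\notin A$, this follows from $c(j,O)\le\beta_s$.
- If $s\in A$, then either $h=s$, or $s$ is a live copy outside $N(i)$. In both cases $i$ ranks $h$ no later than $s$. So $h$ is not a dummy, and its location becomes a site. By (2), $c(i,h)\le(1+\epsilon)c(i,s)\le d_i+d_s$.

It follows that $c(j,O)\le\beta_s+2d_i$ and $z_i\le\beta_s+3d_i$, as required.

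For $i\in A$ define
$$Q_i=u\sum_{t\in X_j\setminus A}R(d_i,e_t),\qquad Q_i'=u\sum_{s\in A}R(d_s,d_i).$$
If the move deletes the subset $P$ of $A$, the value changes by exactly
$$u\sum_{i\in P}\big[\beta_{\pi_i(h)}+(3-\rho)d_i-Q_i+Q_i'\big]-u^2\sum_{i,s\in P}R(d_s,d_i).\tag{C2}$$
The last double sum is nonnegative by (R2), so we may drop it.

*Drift of type I.* Write
$$a=\|A\|,\quad v=u\sum_{i\in A}d_i,\quad \bar\beta=u\sum_{t\in X_j\setminus A}\beta_t,\quad \bar e=u\sum_{t\in X_j\setminus A}e_t,\quad\theta_i=u\sum_{s\in A}\chi_{is}\in[0,1].$$
By (C1), the hits contribute to the drift at most
$$v-a\Big(\rho v+\bar\beta+\bar e+u\sum_{i\in A}Q_i\Big)-u^2\sum_{i,s\in A}\chi_{is}G(d_s,d_i).$$
Through $\pi_i$, the $\Delta$ moves that delete $i$ correspond to the elements $s$ of $X_j$. The hits among them correspond exactly to the $s\in A$ with $\chi_{is}=0$. By (C2), the other moves therefore contribute at most
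$$u\sum_{i\in A}\Big[\bar\beta+(1-a)\big((3-\rho)d_i-Q_i+Q_i'\big)+u\sum_{s\in A}\chi_{is}\big(d_s+(3-\rho)d_i-Q_i+Q_i'\big)\Big].$$
Add the two bounds and split $v=(1-a)v+av$. The terms in $\bar\beta$ cancel, and we obtain $\partial\varphi_j\le D_1+D_2$, where
$$D_1=u^2\sum_{i\in A}\sum_{t\in X_j\setminus A}\big[(4-\rho)d_i-e_t-(1+\theta_i)R(d_i,e_t)\big],$$
$$D_2=(1-\rho)av+(1-a)u\sum_{i\in A}Q_i'+u^2\sum_{i,s\in A}\chi_{is}\big[d_s-G(d_s,d_i)+(3-\rho)d_i+Q_i'\big].$$

By (R1), $D_1\le0$. By (R3) and $a\le1$, every bracket in $D_2$ is nonnegative. Replacing each $\chi_{is}$ by 1 therefore gives
$$D_2\le u^2\sum_{i,s\in A}\big[(5-2\rho)d_s+R(d_s,d_i)-G(d_s,d_i)\big].$$
Symmetrizing in $i$ and $s$ and applying (R4) shows that $D_2\le0$.

Every number stored in a certificate is a sum of polynomially many of the $d_i$. All updates thus take polynomial time. $\square$

## Appendix D  Proof of Lemma 4

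For a copy $i\in X_0$, let $\hat\imath$ be the pair consisting of a site nearest to $i$ and the priority $p(i)$. Put $Y_i=c(i,O)$ and
$$Z_j^{(a)}=\frac1\Delta\sum_{i\in X_j}\min\{c_{\mathcal S}(j),\ a\,c(j,i)+Y_i\}.$$
This expression is concave in $a$, so $Z_j^{(1)}+Z_j^{(3)}\le2Z_j$.

*Greedy partition.* Start with $\Delta$ empty families $\mathcal S^1,\dots,\mathcal S^\Delta$, and process all copies of $X_0$ in order of nonincreasing priority. For a copy $i$, choose a family whose nearest facility is farthest from $i$, and add $\hat\imath$ to it. An empty family counts as infinitely far. Counting pairs with multiplicity, $\sum_rF(\mathcal S^r)=\Delta\bar F$. We claim that at the end every client satisfies
$$\sum_{r=1}^\Delta\min\{c_{\mathcal S}(j),c_{\mathcal S^r}(j)\}\le\Delta Z_j^{(3)}.\tag{D1}$$

Let $b=\min\{c_{\mathcal S}(j),\max_rc_{\mathcal S^r}(j)\}$, evaluated at the end. The first $\Delta$ copies have priority at least $g(j)$ and enter different families, so $b$ is finite. Consider the sum $\sum_r\min\{b,c_{\mathcal S^r}(j)\}$ during the process. It starts at $\Delta b$, never increases, and ends at the left side of (D1).

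When a copy $i\in X_j$ is processed, every pair placed so far has priority at least $g(j)$. Some family is at distance at least $b$ from $j$, hence at distance at least $b-c(j,i)$ from $i$. The chosen family is at least as far from $i$, so its distance from $j$ is at least $b-2c(j,i)$. After $\hat\imath$ is added, this distance is at most $c(j,i)+Y_i$. The sum therefore drops by at least $(b-3c(j,i)-Y_i)^+$. Its final value is at most $\sum_{i\in X_j}\min\{b,3c(j,i)+Y_i\}$, which proves (D1).

Choose $r$ to minimize $2F(\mathcal S^r)+C(\mathcal S\cup\mathcal S^r)$, and put $\mathcal S_1=\mathcal S\cup\mathcal S^r$. By averaging,
$$2F(\mathcal S^r)+C(\mathcal S_1)\le2\bar F+\sum_jZ_j^{(3)}.\tag{D2}$$

*Augmentation.* Fix a rational $\lambda\in[\ln2,\ln2+\epsilon]$. Sample each copy $i\in X_0$ independently with probability $\lambda/\Delta$. Form $\mathcal S'$ by adding $\hat\imath$ to $\mathcal S_1$ for every sampled $i$. The expected added opening cost is at most $\lambda\bar F$.

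With probability at least $1-e^{-\lambda}\ge1/2$, some copy of $X_j$ is sampled. Conditioned on this event, a uniformly chosen sampled member of $X_j$ is uniform on $X_j$, by symmetry. The conditional expectation of $c_{\mathcal S'}(j)$ is therefore at most $Z_j^{(1)}$. Since $c_{\mathcal S'}(j)\le c_{\mathcal S_1}(j)$ always holds,
$$\mathbb E[c_{\mathcal S'}(j)]\le\tfrac12c_{\mathcal S_1}(j)+\tfrac12Z_j^{(1)}.$$
Together with (D2), this gives
$$\mathbb E[V(\mathcal S')]\le F(\mathcal S)+(1+\lambda)\bar F+\tfrac12\sum_j\big(Z_j^{(3)}+Z_j^{(1)}\big)\le F(\mathcal S)+(1+\lambda)\bar F+\sum_jZ_j .$$

Once some sampling decisions are fixed, the conditional expected distance of a client can be computed exactly by sorting the pairs it may use by distance. The method of conditional expectations therefore finds, in deterministic polynomial time, an outcome that meets this bound. $\square$

## Appendix E  Proof of Lemma 5

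The argument is a variant of the merging step in [6]. Keep only the highest pair at each facility, and suppose that $s=|\mathcal S'|-k>0$. Attach every open facility to a nearest point of $T$.

For an open facility $i$, let $w_i$ be the sum of $c(j,i)+c(j,T)$ over the clients $j$ that it serves. Then $\sum_iw_i=C(\mathcal S')+m(T)$. Since $c(i,T)\le c(j,i)+c(j,T)$, sending the clients of $i$ to the point to which $i$ is attached adds at most $w_i$ to the connection cost.

Let $n_t$ be the number of facilities attached to $t\in T$, and let $W_t$ be the sum of their weights $w_i$. Consider only the points with $n_t\ge2$. They satisfy
$$\sum_t(n_t-1)\ge|\mathcal S'|-|T|=s+K.$$
Choose integers $s_t\in[0,n_t-1]$ with sum $s$, filling them greedily in increasing order of $W_t/(n_t-1)$. Then
$$\sum_t\frac{s_tW_t}{n_t-1}\le\frac s{s+K}\sum_iw_i .$$

For each $t$ with $s_t\ge1$, close the $s_t+1$ lightest facilities attached to $t$. Open $t$ at the highest of their priorities, and send their clients to it. All priority constraints still hold, the opening cost does not increase, and at most $k$ facilities remain. The connection cost grows by at most
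$$\sum_{t:\,s_t\ge1}\frac{s_t+1}{n_t}W_t\le2\sum_t\frac{s_tW_t}{n_t-1}\le\frac{2s}K\big(C(\mathcal S')+m(T)\big).\qquad\square$$
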